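# Which Networked Policies Keep Gradient Play from Cycling in Markov Potential Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked policy depends on the parameters of other agents as well as those of its owner. We determine which smooth classes of such policies keep gradient play free of cycles in every Markov potential game. Under a rank condition, they are exactly the classes with *conserved shares*. In these classes, each agent holds one fraction of the influence over all other agents' policies, and learning cannot change that fraction. Gradient play then ascends a combination of the potential and the utilities. A class excludes cycles in all Markov games exactly when its shares are conserved and sum to one, so that the agents ascend a weighted welfare. For sampled gradients and time-varying networks, we prove almost sure convergence to stationarity under conserved shares. Without them, identifiable classes have attracting limit cycles. This includes the mellow-max class of Aydın and Eksin with three or more agents and at least as many actions.

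## I. Introduction

Markov potential games are a principal setting in which self-interested agents can learn by policy gradients. Whenever one agent changes its policy, its value and a common potential change by the same amount. If each agent's parameters control only its own policy, simultaneous gradient steps therefore ascend the potential.

Aydın and Eksin [1], [2] let each policy depend on the parameters of all agents, which are tracked by consensus. They prove almost sure convergence to stationarity when the *parametrized* utilities have a potential. That hypothesis concerns the game and the policy class together. It does not follow from the potential property of the game, because a change in one agent's parameters now moves several policies.

For example, let three agents choose $a_n=\pm1$ with probability proportional to $e^{z_na_n}$. Give them rewards $r_1=r_2=a_1a_2$ and $r_3=-2a_1a_2$. This game has potential $a_1a_2$. With $z=(\theta_1+\theta_3,\theta_2,\theta_3)$, gradient play gives

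$$\dot z_1=-\frac{\tanh z_2}{\cosh^2z_1},\qquad \dot z_2=\frac{\tanh z_1}{\cosh^2z_2}.$$

The quantity $\cosh^2z_1+\cosh^2z_2$ is conserved, so every nonstationary orbit is periodic.

In this paper, we ask which couplings are safe to choose before the potential game is known. We give a necessary and sufficient condition on the derivatives of the policy class (Theorem 1). We then obtain nonconvergence and convergence results for the sampled algorithm of [1] on the two sides of this condition (Theorems 2 and 3).

The proofs use four lemmas. We realize polynomials in the policies as value functions (Lemma 1). A separation argument yields conserved shares unless certain quadratic forms positively span (Lemma 2). When they do, we construct a closed trajectory by geometric control and fit a game to it (Lemma 3). Finally, we bound the sampling and consensus errors (Lemma 4).

### A. Related Literature and Contributions

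Convergence of independent policy gradient in Markov potential games is established in [3]–[5], with recent extensions to approximate potentials [6]. In these works each agent's parameters control only its own policy. The same holds in [7], which characterizes the rewards that admit a potential under closed-loop parametric policies. Cycles of policy gradient are documented in general-sum games [8], [9]. Our cycles occur in exact potential games and are caused by the parametrization.

The closest characterization we know is due to Hoefer and Skopalik [10]. They identify the games that retain an exact potential under every social context, that is, every pattern of concern for other players' payoffs. We quantify over games instead, and allow nonlinear couplings and any reason for the absence of cycles. Combinations of potential and welfare are familiar from uniform altruism [11]. Our separation argument is in the spirit of Harsanyi's aggregation theorem [12] and of the link between cycles and storage functions in dissipative systems [13].

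Our contributions are the following.

1) *Characterization:* We identify the classes that exclude cycles in all Markov potential games, and those that do so in all Markov games. The classes may be nonlinear and overparametrized. To our knowledge, no such characterization was previously available.

2) *Attracting Cycles:* For identifiable classes without conserved shares, we construct a potential game in which the algorithm of [1] cycles forever with high probability. This covers the mellow-max class with the numbers of agents and actions used in [1].

3) *Convergence without Gradient Alignment:* Under conserved shares, we prove almost sure convergence to stationarity even when the parametrized utilities have no potential. A modified update gives this guarantee for arbitrary couplings.

## II. Markov Potential Games with Networked Policies

### A. Notation

The agents are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ owns the block $\theta_i\in\mathbb R^{M_i}$ of $\theta\in\mathbb R^M$. We write $E_i$ for the orthogonal projection onto this block, $\nabla_i$ for the gradient in $\theta_i$, and $\partial f$ for the Jacobian of $f$. We set $E_0=I$. Vectors *positively span* a space if their nonnegative combinations fill it. Constants $C$ may change between lines.

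### B. Games and Policy Classes

Fix finite action sets, a finite set $\mathcal O$ of feature values, and a discount $\gamma\in(0,1)$. A *game* consists of a finite state set $\mathcal S$, an initial state, transitions, rewards, and a feature map $o:\mathcal S\to\mathcal O$. Let $V_i^\pi(s)$ be agent $i$'s discounted value. We use the definition of [3], which involves no parametrization.

**Definition 1 (Markov Potential Game).** A game is a Markov potential game (MPG) if, for every state $s$, there is a function $\Phi_s$ on stationary product policies such that $V_i^\pi(s)-\Phi_s(\pi)$ is independent of $\pi_i$ for every $i$.

Represent a feature-based policy of agent $n$ by the vector $p_n$ of its probabilities $\pi_n(a|o)$, omitting one action for each $o$. The value $U_i(p)$ from the initial state is smooth near the closed policy polytope. In an MPG,

$$U_i(p)=D_0(p)+D_i(p_{-i}),\qquad D_0:=\Phi. \tag{1}$$

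Each $D_j$ is smooth, since $\Phi$ is a telescoping sum of differences of the $U_i$, up to a constant.

A *networked policy class* is a family of policies $\pi_{n,\theta}(a|o)>0$ that is $C^\infty$ in $\theta\in\mathbb R^M$. It defines a map $p=F(\theta)$ and utilities $u_i=U_i\circ F$. Put

$$F^0=F,\qquad F^i(\theta)=p_{-i},\qquad J_j=\partial F^j.$$

Let $P(\theta)$ be the orthogonal projection onto $\operatorname{im}J_0^T$. It removes the parameter directions that leave the policy unchanged to first order.

**Assumption 1.** For all $i\in\mathcal N$ and all $\theta$, $\operatorname{rank}J_i(\theta)\ge3$.

Thus the policies of any $N-1$ agents can jointly move in at least three directions.

## III. Gradient Play and Shares of Influence

### A. The Gradient Flow

Gradient play is the flow $\dot\theta=\omega(\theta)$, where $\omega=(\nabla_iu_i)_{i\in\mathcal N}$. By (1), in an MPG,

$$\omega=\sum_{j=0}^NE_jJ_j^T\,\nabla D_j(F^j). \tag{2}$$

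A *cycle* is a periodic solution along which the policy is not constant. Replacing the gradients in (2) by free vectors $\xi=(\xi_0,\dots,\xi_N)$ gives the control system

$$\dot\theta=B(\theta)\xi:=\sum_{j=0}^NE_jJ_j^T\xi_j. \tag{3}$$

### B. Conserved Shares

Using Frobenius norms, define the *share* of agent $i$ as

$$\lambda_i(\theta)=\frac{\|J_iE_i\|_F^2}{\|J_i\|_F^2}\in[0,1].$$

It is the fraction of the sensitivity of the others' policies that comes from $\theta_i$.

**Definition 2 (Conserved Shares).** A class has conserved shares if, for all $i\in\mathcal N$ and all $\theta$,

$$J_0E_iJ_i^T=\lambda_iJ_0J_i^T, \tag{S1}$$

$$B^T\nabla\lambda_i=0. \tag{S2}$$

Condition (S1) says that, whenever $n\ne i$,

$$\langle\nabla_i\pi_n(a|o),\nabla_i\pi_m(a'|o')\rangle=\lambda_i\langle\nabla\pi_n(a|o),\nabla\pi_m(a'|o')\rangle.$$

In the language of [14], agent $i$ contributes the same fraction of every tangent kernel entry outside its own diagonal block. Equivalently,

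$$PE_iv=\lambda_iv\qquad\text{for all }v\in\operatorname{im}J_i^T. \tag{4}$$

Condition (S2) says that the shares are constant along (3). Independent policies satisfy both conditions with $\lambda=0$.

### C. Sampling and Consensus

In the algorithm of [1], agent $i$ holds a belief $\hat\theta_t^i\in\mathbb R^M$, whose $i$th block is exact, and acts according to $\pi_{i,\hat\theta^i_t}$. A pair $(s,a)$ is drawn from the discounted occupancy measure of the executed joint policy. The update is

$$\theta_{i,t+1}=\theta_{i,t}+\frac{\alpha_t\hat R_i}{1-\gamma}\sum_{n\in\mathcal N}\nabla_i\log\pi_{n,\hat\theta_t^i}(a_n|o(s)). \tag{5}$$

Here $\hat R_i$ is a bounded unbiased estimate of the executed policy's $Q$-value or advantage at $(s,a)$. All three estimators in [1] have this form. Beliefs are then averaged with those of the current neighbors.

**Assumption 2.** The log-policies have bounded first and second derivatives. The stepsizes are $\alpha_t=\alpha t^{-\beta}$, with $0<\alpha\le1$ and $1/2<\beta<1$. Initial parameters and beliefs are deterministic. The network and weights satisfy Assumptions 1–2 of [1]: connectivity over windows of bounded length, and stochastic weights that are bounded below on current edges and self-loops.

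We use the network assumption through the pathwise estimate obtained in the proof of [1, Lemma 4]. For some $\varrho\in(0,1)$, the error $e_t=\max_i\|\hat\theta^i_t-\theta_t\|$ satisfies

$$e_t\le C\Big(\varrho^te_1+\sum_{k<t}\varrho^{t-k}\|\theta_{k+1}-\theta_k\|\Big). \tag{6}$$

## IV. Cycles and Convergence of Networked Gradient Play

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) The class has no cycle in any MPG if and only if it has conserved shares. In that case, along gradient play in every MPG,*

$$\Psi:=\Big(1-\sum_i\lambda_i\Big)\Phi\circ F+\sum_i\lambda_iu_i\qquad\text{satisfies}\qquad\dot\Psi=\|P\omega\|^2. \tag{7}$$

*(ii) The class has no cycle in any game if and only if it has conserved shares and $\sum_i\lambda_i\equiv1$. In that case, $\Psi=\sum_i\lambda_iu_i$ satisfies $\dot\Psi=\|P\omega\|^2$ in every game.*

The proof is in Appendix B. Since $\dot p=J_0\omega$, the function $\Psi$ increases strictly whenever the policy moves. With constant shares, $P\omega=\nabla\Psi$.

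Call a class *identifiable at* $\theta^\circ$ if $F$ is invariant under all translations by vectors in $\ker J_0(\theta^\circ)$. This holds when $J_0(\theta^\circ)$ is injective, and it also permits the usual shift symmetries of softmax.

**Theorem 2.** *Suppose Assumption 1 holds, and (S1) or (S2) fails at a point where the class is identifiable. Then there are an MPG, an embedded closed curve $\mathcal C$ of policies, and a nonempty open set $\mathcal U\subset\mathbb R^M$ from which the policy under gradient play has limit set $\mathcal C$.*

*Suppose also that Assumption 2 holds. Fix $\theta_1\in\mathcal U$ and any initial beliefs. With probability at least $1-C\alpha^2$, where $C$ is independent of $\alpha$, the policies generated by (5) have limit set $\mathcal C$ and*

$$\liminf_{t\to\infty}\|P\omega(\theta_t)\|>0.$$

**Theorem 3.** *Suppose Assumptions 1–2 hold, and the shares are conserved and have bounded first and second derivatives. In every MPG, the iterates (5) satisfy*

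$$P\omega(\theta_t)\to0\ \text{ almost surely},\qquad\min_{t\le T}\mathbb E\|P\omega(\theta_t)\|^2=O(T^{\beta-1}).$$

*If $\sum_i\lambda_i\equiv1$, the same holds in every game.*

The proofs are in Appendices C and D.

A class without conserved shares can still be used if the update is changed. Let each agent apply its own score to its entire belief vector:

$$\hat\theta^n_{t+1}=\sum_lW_t(n,l)\hat\theta^l_t+\frac{N\alpha_t\hat R_n}{1-\gamma}\nabla\log\pi_{n,\hat\theta^n_t}(a_n|o(s)). \tag{8}$$

This combines the parameter-sharing gradient [15] with distributed gradient ascent [16].

**Proposition 1.** *Suppose Assumption 2 holds, with doubly stochastic weights $W_t$ in (8). For every class and every MPG, the average $\theta_t=N^{-1}\sum_n\hat\theta_t^n$ satisfies the two displayed conclusions of Theorem 3 with $\nabla(\Phi\circ F)$ in place of $P\omega$.*

Update (8) has the same message size as (5). It needs no observation of other agents' actions, a requirement raised in [1, Remark 1].

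### A. Key Intermediate Results

**Lemma 1 (Realization).** *Any polynomials $D_0(p)$ and $D_i(p_{-i})$, $i\in\mathcal N$, arise in (1) from an MPG.*

*Proof.* Suppose there are $m$ monomials in total. From the initial state, move uniformly at random to one of $m$ disjoint chains.

For the monomial $c\prod_{k=1}^{\ell}\pi_{n_k}(a_k|o_k)$, the chain has states $s_1,\dots,s_{\ell+1}$, with $o(s_k)=o_k$ for $k\le\ell$. It advances from $s_k$ if agent $n_k$ plays $a_k$. Otherwise it enters an absorbing state with zero rewards. State $s_{\ell+1}$ pays $mc\gamma^{-\ell-1}$ and then leads to the absorbing state. The payment goes to all agents for a monomial of $D_0$, and only to agent $i$ for a monomial of $D_i$. This gives (1).

In a chain of $D_0$, all agents have the same value, which is a potential. In a chain of $D_i$, agent $i$ cannot affect its value and the others receive zero, so zero is a potential. These statements hold for all stationary policies. Discounted averaging gives a potential at the initial state. ∎

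Next, define $q=(q_0,\dots,q_N)$ by

$$q_j(\theta,\xi)=\langle\xi_j,J_jB(\theta)\xi\rangle.$$

If $\xi$ comes from a game, $q_j$ is the rate of change of $D_j$. Hence $q$ must integrate to zero over a cycle.

**Lemma 2 (Separation).** *Suppose Assumption 1 holds, and let $L\subset\mathbb R^M$. If the values $q(\theta,\xi)$, with $\theta\in L$ and $\xi$ arbitrary, do not positively span $\mathbb R^{N+1}$, then (S1) holds on $L$ and the shares are constant on $L$.*

*Proof.* A proper convex cone lies in a half-space. Thus some $\mu\ne0$ satisfies

$$0\le\sum_j\mu_jq_j=\Big\langle\sum_j\mu_jJ_j^T\xi_j,\;PB\xi\Big\rangle$$

for all $\theta\in L$ and all $\xi$. Fix $i\ge1$, $v\in\operatorname{im}J_i^T$, $h\in\operatorname{im}J_0^T$ and $\epsilon\in\mathbb R$. Choose $\xi$ with $J_i^T\xi_i=v$, $J_0^T\xi_0=\epsilon h-PE_iv$, and all other components zero. Then $PB\xi=\epsilon h$, so

$$\epsilon\langle\mu_iv-\mu_0PE_iv,h\rangle+\epsilon^2\mu_0\|h\|^2\ge0.$$

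Since $\epsilon$ and $h$ are arbitrary, $\mu_iv=\mu_0PE_iv$. If $\mu_0=0$, this forces $\mu=0$. Therefore $PE_iv=(\mu_i/\mu_0)v$.

It follows that $J_iE_iJ_i^T=(\mu_i/\mu_0)J_iJ_i^T$. Taking traces gives $\lambda_i=\mu_i/\mu_0$ on $L$, and hence (4). ∎

Call a connected embedded submanifold $L\subset\mathbb R^M$ a *leaf* if:

- the columns of $B$ are tangent to $L$ and, together with their iterated Lie brackets, span its tangent spaces;
- for each $j$, three fixed coordinates of $F^j$ have independent gradients throughout $L$.

The dimension spanned by the columns and their brackets is lower semicontinuous, so it is locally constant on an open dense set. By the Frobenius theorem and Assumption 1, every point of this set lies in arbitrarily small leaves.

**Lemma 3 (Construction of a Cycle).** *If the values of $q$ over a leaf $L$ positively span $\mathbb R^{N+1}$, there are polynomials $D_j$ for which (2) has a periodic solution in $L$ such that $F\circ\theta$ is an embedding of the circle.*

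See Appendix A for the proof. The main difficulty is that a game sees only the policy, while the trajectory must also close up in the parameter directions that the policy does not reveal.

**Lemma 4 (Errors).** *Under Assumption 2, the iterates (5) satisfy*

$$\theta_{t+1}=\theta_t+\alpha_t\big(\omega(\theta_t)+b_t+m_t\big),$$

*where $m_t$ is a martingale difference and*

$$\|m_t\|\le C,\qquad\|b_t\|\le C(\varrho^t+\alpha_t),\qquad\|\theta_{t+1}-\theta_t\|\le C\alpha_t.$$

*The constant is independent of $\alpha$.*

*Proof.* Bounded scores and reward estimates give the first and third bounds. Then (6) gives $e_t\le C(\varrho^t+\alpha_t)$.

The conditional mean of the update direction is a finite sum of products of occupancies, values and scores. Each factor is bounded and Lipschitz in the beliefs. When all beliefs equal $\theta_t$, the mean is $\omega(\theta_t)$ by the policy gradient theorem [1, Lemma 1]. Hence $\|b_t\|\le Ce_t$. ∎

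**Remark 1.** Lemma 1 uses several states with the same feature value. With continuous actions, one state suffices. Let $p_n$ be the mean of a Gaussian policy with identity covariance. The reward $\cos(\langle\zeta,a\rangle+c)$ has expectation $e^{-\|\zeta\|^2/2}\cos(\langle\zeta,p\rangle+c)$, so every trigonometric polynomial $D_j$ is realizable. Lemma 3 uses only that polynomials form a dense subspace of $C^3$ on a cube. Thus Theorem 1 also holds for Gaussian policies and one-state games with bounded smooth rewards.

## V. Examples

### A. Sparse and Low-Dimensional Couplings

**Corollary 1.** *Suppose Assumption 1 holds and the class has no cycle in any MPG. For every $i$ and $\theta$, either $J_iE_i=0$ or $\operatorname{im}J_iE_i=\operatorname{im}J_i$. In particular, if $M_i<\operatorname{rank}J_i$ for all $i$ and $\theta$, the policies are independent.*

*Proof.* By (S1), $(J_iE_i)(J_iE_i)^T=\lambda_iJ_iJ_i^T$. Compare images. ∎

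An agent that influences anyone else must therefore be able to move all other policies in every available direction. Influence over just some of the other learners, however weak, produces a cycle in some MPG.

### B. Additive Couplings

Let $\theta_i=(\theta_i^1,\dots,\theta_i^N)$. Give agent $n$ the softmax logits $\sum_i\sqrt{c_{ni}}\,\theta_i^n$, where $(c_{ni})$ is row stochastic. The matrices $J_0E_iJ_0^T$ and $J_0J_0^T$ are block diagonal, and their $n$th blocks differ by the factor $c_{ni}$. Shares are therefore conserved exactly when, for each $i$, $c_{ni}$ takes one value $\lambda_i$ for all $n\ne i$.

This realizes every $\lambda\ge0$ with $\sum_{i\ne n}\lambda_i\le1$ for all $n$. The family includes independent learning ($\lambda=0$) and welfare ascent ($\lambda_i=1/N$).

These classes need not satisfy the hypothesis of [1]. Take $N=2$, $c_{ni}=1/2$, $D_2=0$ and $D_1$ nonconstant. Then $u_1-u_2$ is a bounded nonconstant function of $\theta_1+\theta_2$. Its mixed derivative cannot vanish identically, so the parametrized utilities have no potential. Theorem 3 nevertheless applies when each agent has at least four actions.

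### C. The Mellow-Max Class

The experiments in [1] use $K$ actions, features $o=(f_n(k))_{n,k}$, and the mellow-max operator of [17]:

$$x_{nk}=\theta_n(k,1)+\theta_n(k,2)f_n(k),$$

$$z_{nk}=x_{nk}-\log\Big(\frac1{N-1}\sum_{j\ne n}e^{x_{jk}}\Big),\qquad\pi_n(k|o)\propto e^{z_{nk}}.$$

**Corollary 2.** *Fix any nonempty finite feature set. If $N\ge3$ and $(N-1)(K-1)\ge3$, this class has a cycle in some MPG. If $K\ge N\ge3$, Theorem 2 applies.*

*Proof.* The log-policies have bounded first and second derivatives. Fix $o$, $k$ and $i$. The derivative of $(z_{nk})_{n\ne i}$ in the intercepts $(\theta_n(k,1))_{n\ne i}$ has unit diagonal and is strictly diagonally dominant. Hence $\operatorname{rank}J_i\ge(N-1)(K-1)$.

Put $v_n=\nabla(z_{n1}-z_{n2})$, which lies in $\operatorname{im}J_1^T$ for $n\ne1$. Condition (S1) would make $\|E_1v_n\|/\|v_n\|$ the same for $n=2$ and $n=3$. Set all slopes to zero. Give agent 2 intercepts $2R$, agent 1 intercepts $R$, and everyone else zero. As $R\to\infty$,

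$$\partial z_{2k}/\partial x_{1k}\to-1,\qquad\partial z_{3k}/\partial x_{1k}\to0,$$

while $1\le\|v_n\|\le C$. So (S1) fails on a nonempty open set, and Theorem 1 gives a cycle.

For $K\ge N$, we show identifiability on a dense set. Let $Z$ consist of the parameter variations for which $\delta x_{nk}$ is independent of $n$, for every $k$ and $o$. This is a fixed subspace, and translations by $Z$ preserve $F$. With $w_{nk}=e^{x_{nk}}/\sum_je^{x_{jk}}$,

$$z_{nk}=\log\frac{w_{nk}}{1-w_{nk}}+\log(N-1).$$

A variation in $\ker J_0$ has, at each $o$, $\delta z_{nk}=\rho_n$ independent of $k$. Since $\sum_nw_{nk}=1$,

$$\sum_nw_{nk}(1-w_{nk})\rho_n=0\qquad\text{for every }k.$$

If the matrix $(w_{nk}(1-w_{nk}))$ has rank $N$ at each $o$, then $\rho=0$ and $\delta w=0$, so the variation lies in $Z$.

Its leading $N\times N$ minor is analytic in $\theta$. At $w_{kk}=1/2$ and $w_{nk}=1/(2N-2)$ for $n\ne k$, the submatrix is $aI+b\mathbf1\mathbf1^T$ with $a,b>0$. Thus the minor is nonzero on an open dense set for each of the finitely many $o$. ∎

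This is consistent with the theorems of [1], which assume alignment after parametrization. It shows that checking the potential property of the rewards, as is done for target assignment in [1], does not suffice to apply them. We do not claim that this particular game cycles.

## VI. Conclusions

Under a rank condition, conserved shares characterize the networked policy classes that never cycle in Markov potential games. Excluding cycles in all Markov games further forces the agents to ascend a weighted welfare. We also obtained convergence and nonconvergence results under sampling and consensus. Our construction gives periodic orbits without identifiability, but we prove attraction only with it. We have not treated ranks below three or bounded the number of states needed for a cycle.

## Appendix

### A. Proof of Lemma 3

We use three standard facts.

**(F1)** For a smooth driftless bracket-generating system on a connected manifold, any two points are joined by a trajectory. The endpoint map is $C^1$ on an open set of $L^2$ controls. From every point there is a *regular* control, meaning one at which this map is a submersion [18, Chs. 3 and 8].

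**(F2)** Let $\mathcal M$ be a separable Banach manifold and $Y$ a manifold of dimension at most two. If $e:\mathcal M\times Y\to\mathbb R^3$ is a $C^1$ submersion, then $e(m,\cdot)$ has no zero for a residual set of $m$. This is the Sard–Smale theorem [19] applied to the projection $e^{-1}(0)\to\mathcal M$, which has negative Fredholm index.

**(F3)** Let $\mathcal E$ be a $C^1$ map from an open subset of a Banach space to a finite-dimensional manifold, and a submersion at $x$. Every dense linear subspace contains points $x'$ arbitrarily near $x$ with $\mathcal E(x')=\mathcal E(x)$. Indeed, choose finitely many directions in the subspace on which the derivative is onto. Approximate $x$ within the subspace, and correct along those directions by the implicit function theorem.

*Step 1: A closed trajectory.* Choose finitely many pairs $(\theta^k,\xi^k)$, at least three, with $\theta^k\in L$ and with $q$-values that positively span. Positive spanning survives small perturbations and positive rescalings. From each $\theta^k$, run (3) with control $\xi^k$ times a smooth nonnegative bump of small integral. The values of $q$ along these short arcs still positively span.

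Join the arcs cyclically using (F1). Each connection can be made regular by starting it with a regular control. By (F3), its control can also be made smooth and zero near both ends.

We obtain a smooth $T$-periodic trajectory of (3) in $L$ along which $q$ positively spans. It has three disjoint closed *regular intervals*, on each of which the linearized system can steer any state variation to zero.

*Step 2: Embedded projections.* Consider nearby pairs of an initial point in $L$ and a $T$-periodic $C^3$ control. By regularity, those whose trajectory closes form a separable Banach manifold $\mathcal M$. Its tangent vectors are the periodic solutions of the linearized system. Restrict $\mathcal M$ so that positive spanning and the regular intervals persist.

Fix $j$, and let $f$ consist of the three chosen coordinates of $F^j$. The matrix $(\partial f)B$ is onto, because the gradients of these coordinates are columns of $B$. We claim that

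$$f(\theta(t))-f(\theta(s))\quad(s\ne t)\qquad\text{and}\qquad\frac{d}{dt}f(\theta(t))$$

are submersions in the $\mathcal M$ variable, with times taken modulo $T$.

For the first map, some regular interval $I$ contains neither time. Name the times so that the cyclic order is $s,t,I$. Start with $\delta\theta(s)=0$. Control variations supported just before $t$ move $f(\theta(t))$ in every direction. A further variation on $I$ returns $\delta\theta$ to zero, which makes the total variation periodic.

For the second map, take $\delta\xi(t)=c$, with $\|\delta\xi\|\le\|c\|$ and support shrinking to $t$. The derivative tends to $(\partial f)Bc$. Close the variation on a regular interval that avoids $t$. This proves the claim.

Apply (F2) to both maps for every $j$. We obtain a trajectory in $\mathcal M$ for which each $c_j=F^j\circ\theta$ is an injective immersion of the circle, hence an embedding.

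*Step 3: Zero circulation.* The vectors $\int_0^T\sigma q\,dt$, over smooth positive periodic $\sigma$, form a convex cone. Its closure contains every $q(t)$, so the cone is dense in $\mathbb R^{N+1}$. A dense convex subset of $\mathbb R^{N+1}$ is the whole space. Choose $\sigma$ with $\int\sigma q\,dt=0$.

Change time by $dt/d\tau=\sigma$. The control becomes $\sigma\xi$, and $q$ becomes $\sigma^2q$. Keeping the old notation, we now have

$$\oint\langle\xi_j,\dot c_j\rangle\,dt=\oint q_j\,dt=0\qquad(j=0,\dots,N).$$

The embeddings, regularity and positive spanning are preserved.

*Step 4: Fitting the functions $D_j$.* Let $c$ be a $C^4$ embedded closed curve, and let $\eta$ be a $C^3$ periodic vector function with $\oint\langle\eta,\dot c\rangle\,dt=0$. In a tubular neighborhood, let $\tau(y)$ be the parameter of the nearest point of the curve. Define

$$D(y)=\int_0^{\tau(y)}\langle\eta,\dot c\rangle\,dt+\big\langle\eta(\tau(y)),\,y-c(\tau(y))\big\rangle. \tag{9}$$

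This function is single-valued and $C^3$. On the curve the terms containing $\nabla\tau$ cancel, so $\nabla D(c(t))=\eta(t)$. Extend it with a cutoff.

Applying (9) to each $(c_j,\xi_j)$ gives functions $D=(D_0,\dots,D_N)$ for which our trajectory solves $\dot\theta=\omega(\theta)$.

*Step 5: Passing to polynomials.* For $C^3$ functions $D'$ on the unit cubes, let $\mathcal E(D',T')\in L$ be the time-$T'$ point of the flow (2) from $\theta(0)$. This map is $C^1$ near $(D,T)$. We show that it is a submersion there.

A variation $\delta D$ gives

$$\delta\dot\theta=(\partial\omega)\delta\theta+B\eta,\qquad\delta\theta(0)=0, \tag{10}$$

with $\eta_j=\nabla\delta D_j(c_j)$. Regard $\eta$ for the moment as free. Then (10) differs from the linearization of (3) only by the state feedback $\delta\xi_j=\eta_j+\nabla^2D_jJ_j\delta\theta$. Feedback preserves controllability. So any tangent vector $w$ to $L$ at $\theta(T)$ is reached by some $\eta$. By density, $\eta$ can be smooth and supported in $(0,T)$.

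As in Step 3, choose a smooth periodic $\sigma$ with

$$\int\sigma q_j\,dt=\int\langle\eta_j,\dot c_j\rangle\,dt\qquad\text{for all }j.$$

Each $\eta_j-\sigma\xi_j$ has zero circulation. By (9), the input $\eta-\sigma\xi$ therefore comes from an actual variation $\delta D$.

The input $\sigma\xi$ in (10) has solution $(\int_0^t\sigma)\dot\theta(t)$. Hence $\delta D$ reaches $w$ up to a multiple of $\dot\theta(T)$, which a variation of $T$ removes. Thus $\mathcal E$ is a submersion.

Polynomials are dense in $C^3$ on a cube. By (F3), there are polynomial $D'$ and a time $T'$, arbitrarily near $(D,T)$, with $\mathcal E(D',T')=\theta(0)$. The resulting solution is periodic. After rescaling time it is $C^1$-close to the original, so its policy curve is embedded. ∎

### B. Proof of Theorem 1

*(i)* Suppose shares are conserved, and put $\lambda_0=1$. By (2) and (4),

$$P\omega=\sum_{j=0}^N\lambda_jJ_j^T\nabla D_j(F^j).$$

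Since $\Psi=\sum_{j=0}^N\lambda_jD_j(F^j)$,

$$\nabla\Psi=P\omega+\sum_{i=1}^ND_i(F^i)\nabla\lambda_i.$$

By (S2), $\langle\nabla\Psi,\omega\rangle=\|P\omega\|^2$, which is (7). On a periodic solution this forces $P\omega=0$, so the policy is constant.

Conversely, suppose no MPG has a cycle. By Lemmas 1 and 3, $q$ does not positively span over any leaf. Lemma 2 gives (S1) and constant shares on each leaf. The columns of $B$ are tangent to the leaf, so (S2) holds there too. Leaves cover a dense set, and both identities extend by continuity.

*(ii)* Every game has the form (1) if each $D_i$ may depend on all of $p$. The chains of Lemma 1 realize all such polynomials, without the potential property. Repeat the argument with $F^j=F$ for every $j$.

This replacement does not change $\operatorname{im}B$. Indeed, if $v$ is the gradient of a coordinate of $p_n$, then $E_nv=v-\sum_{i\ne n}E_iv$ already lies in the original image. The resulting criterion is therefore (S2) together with

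$$PE_iv=\lambda_iv\qquad\text{for all }v\in\operatorname{im}J_0^T. \tag{11}$$

Taking traces as in Lemma 2 shows that the factors in (11) are the original shares.

Condition (11) implies (4), and summing over $i$ gives $\sum_i\lambda_i=1$. Conversely, these two conditions give $PE_nv=v-\sum_{i\ne n}\lambda_iv=\lambda_nv$ for each gradient $v$ of a coordinate of $p_n$. Together with (4), this is (11). ∎

### C. Proof of Theorem 2

*The flow.* Let $\theta^\circ$ be the given point and $Z=\ker J_0(\theta^\circ)$. Both $F$ and $\omega$ are invariant under $Z$. With $P_0=P(\theta^\circ)$, the variable $x=P_0\theta$ follows

$$\dot x=P_0\omega(x)\qquad\text{on }Z^\perp. \tag{12}$$

Near $\theta^\circ$, we still have $\ker J_0=Z$, and (S1) or (S2) still fails. Choose a leaf in this neighborhood. By Lemmas 2 and 3, (12) has a periodic orbit $\Gamma$ with $F(\Gamma)$ embedded, for suitable polynomials $D_j$.

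Let $h$ be a smooth function equal to half the squared distance to $F(\Gamma)$ near that curve. Replace $D_0$ by $D_0-\kappa h$. This adds $-\kappa\nabla(h\circ F)$ to (12) and preserves $\Gamma$. Since $J_0$ is injective on $Z^\perp$, the Hessian of $h\circ F$ is at least some $c>0$ on the normal spaces of $\Gamma$ in $Z^\perp$.

The velocity $\dot x$ solves the variational equation along $\Gamma$. Consequently, the normal component $y$ of any solution satisfies

$$\tfrac12\tfrac{d}{dt}\|y\|^2\le(C-c\kappa)\|y\|^2.$$

For large $\kappa$, the orbit is hyperbolic and attracting. Such orbits persist under $C^1$-small changes of the field. Approximate the new $D_0$ in $C^2$ by a polynomial, and apply Lemma 1. Denote the persisting orbit again by $\Gamma$. Set $\mathcal C=F(\Gamma)$, and let $\mathcal U$ be the preimage of its basin under $P_0$.

*The algorithm.* Let $\varphi$ be the flow of (12), whose field is bounded and Lipschitz. Let $x(\cdot)$ interpolate $P_0\theta_t$ linearly at the times $\tau_t=\sum_{k<t}\alpha_k$. Put

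$$\Delta_t=\sup_{n\ge t}\Big\|\sum_{k=t}^n\alpha_k(b_k+m_k)\Big\|.$$

Lemma 4, martingale convergence and Doob's inequality give $\Delta_t\to0$ almost surely and $\mathbb E\Delta_1^2\le C\alpha^2$. Gronwall's inequality, as in [20, Prop. 4.1], gives

$$\sup_{0\le s\le T}\|x(\tau+s)-\varphi_s(x(\tau))\|\le C_T(\Delta_t+\alpha_t)\qquad(\tau\ge\tau_t). \tag{13}$$

Choose $r>0$ and a compact set $\mathcal K$ in the basin that contains $x(0)$ and the $2r$-neighborhood of $\Gamma$. Choose $T$ so that $\varphi_T(\mathcal K)$ lies within $r$ of $\Gamma$. The event $C_T(\Delta_1+\alpha)<r$ has probability at least $1-C\alpha^2$. On this event, induction gives $x(kT)\in\mathcal K$ for all $k$.

The flow attracts $\mathcal K$ uniformly to $\Gamma$, and the error in (13) tends to zero for every fixed window length. Hence $x(\tau)$ approaches $\Gamma$. Taking the window to be one period shows that every point of $\Gamma$ is a limit point. Finally, $\|P\omega\|$ is bounded away from zero near $\Gamma$. ∎

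### D. Proofs of Theorem 3 and Proposition 1

For Theorem 3, put $G=P\omega$. The formulas in Appendix B show that $G$ is Lipschitz and that $\Psi$ is bounded with bounded Lipschitz gradient. Let $\mathcal F_t$ denote the history before the $t$th sample. Taylor's inequality, (7) and Lemma 4 give

$$\mathbb E[\Psi(\theta_{t+1})\mid\mathcal F_t]\ge\Psi(\theta_t)+\alpha_t\|G(\theta_t)\|^2-C\alpha_t(\varrho^t+\alpha_t).$$

Summing yields $\sum_t\alpha_t\mathbb E\|G(\theta_t)\|^2<\infty$. This proves the rate and shows that $\sum_t\alpha_t\|G(\theta_t)\|^2$ is almost surely finite.

Also, $\|G(\theta_{t+1})-G(\theta_t)\|\le C\alpha_t$. If $\|G(\theta_t)\|\ge2\epsilon$, the norm stays at least $\epsilon$ over subsequent steps of total size at least $\epsilon/C$. The tail of the series from $t$ is then at least $\epsilon^3/C$. This can happen only finitely often, so $G(\theta_t)\to0$. When the shares sum to one, Theorem 1(ii) gives the same argument in every game.

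For Proposition 1, products of the doubly stochastic weights converge geometrically to $\mathbf1\mathbf1^T/N$ under our network assumptions [16, Prop. 1]. The gradient terms in (8) are bounded by $C\alpha_t$, so again $e_t\le C(\varrho^t+\alpha_t)$. At consensus, the mean direction of the average is

$$\sum_n\Big(\frac{\partial p_n}{\partial\theta}\Big)^T\nabla_{p_n}U_n=\nabla(\Phi\circ F),$$

by the policy gradient theorem and (1). Lemma 4 therefore holds with this field in place of $\omega$. The preceding argument applies with $\Psi=\Phi\circ F$ and $G=\nabla\Psi$. ∎

## References

[1] S. Aydın and C. Eksin, "Almost sure convergence of networked policy gradient over time-varying networks in Markov potential games," arXiv:2410.20075.

[2] S. Aydın and C. Eksin, "Policy gradient play with networked agents in Markov potential games," *L4DC*, 2023.

[3] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," *ICLR*, 2022.

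[4] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: Stationary points, convergence, and sample complexity," arXiv:2106.00198.

[5] D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović, "Independent policy gradient for large-scale Markov potential games," *ICML*, 2022.

[6] S. R. Etesami, "High-probability Nash regret for decentralized learning in Markov α-potential games," arXiv:2609.14959.

[7] S. Valcarcel Macua, J. Zazo, and S. Zazo, "Learning parametric closed-loop policies for Markov potential games," *ICLR*, 2018.

[8] E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry, "Policy-gradient algorithms have no guarantees of convergence in linear quadratic games," arXiv:1907.03712.

[9] F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann, "On policy gradient dynamics in linear quadratic games," arXiv:2612.18251.

[10] M. Hoefer and A. Skopalik, "Social context in potential games," *WINE*, 2012.

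[11] P.-A. Chen, B. de Keijzer, D. Kempe, and G. Schäfer, "Altruism and its impact on the price of anarchy," *ACM Trans. Econ. Comput.*, 2014.

[12] J. C. Harsanyi, "Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility," *J. Political Economy*, 1955.

[13] D. J. Hill and P. J. Moylan, "Dissipative dynamical systems: Basic input-output and state properties," *J. Franklin Inst.*, 1980.

[14] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[15] N. Vadori, S. Ganesh, P. Reddy, and M. Veloso, "Calibration of shared equilibria in general sum partially observable Markov games," *NeurIPS*, 2020.

[16] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[17] K. Asadi and M. L. Littman, "An alternative softmax operator for reinforcement learning," *ICML*, 2017.

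[18] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2019.

[19] S. Smale, "An infinite dimensional version of Sard's theorem," *Amer. J. Math.*, 1965.

[20] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.
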